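# ADAPTIVE SPACECRAFT ATTITUDE TRACKING DOWN TO TWO REACTION WHEELS, WITH A SHARP ACCURACY LIMIT FOR SLOW MISSIONS

Claude

*Autonomous unpublished manuscript*

## Abstract

Fault-tolerant attitude controllers usually require the working reaction wheels to span three axes. This paper designs one torque-limited controller that estimates the health of every wheel and keeps tracking as long as some two wheels, not known in advance, stay above a given health level. The inertia is known, any three spin axes are independent, and attitude, rate and wheel speeds are measured exactly. Health is nonincreasing and eventually constant, and the mission is slow relative to the torque limit.

Under these assumptions, the attitude error tends to zero whenever any admissible input, applied once the health has settled, could make it do so. Otherwise, the ultimate error is at most $(B/\Lambda)^{2/3}$, up to a factor that can be chosen arbitrarily close to one. Here $B$ measures the angular rate missing on the weak axis, and $\Lambda$ measures how fast two wheels can turn the spacecraft by coning. When $B$ is not too small, a lower bound valid for all inputs matches this error, constant included, if the other wheels are dead. It matches within a factor $2^{2/3}$ if they are only weak.

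## Introduction

Most space missions last only as long as the spacecraft can point. Reaction Wheels (RWs) wear out, so they are installed in redundant arrays, and the first failure is usually survivable. The decisive failure is the one that leaves fewer than three useful wheels, as happened to Kepler in 2013 [1].

Many controllers compensate for unknown actuator degradation while the system remains fully actuated. Examples include robust adaptive attitude control [2] and adaptive control allocation [3]. In Reference 4, Riano-Rios, Nehma and Tiwari use Integral Concurrent Learning (ICL) [5] to track an attitude reference while estimating a diagonal RW health matrix, under a finite excitation assumption. That controller has been tested with hardware in the loop [6], and Reference 7 develops a learning-based identifier for the same type of fault. The allocation in Reference 4 inverts the estimated torque map. The required torque can therefore diverge as the third-best wheel weakens, and the allocation equation generally has no solution once that wheel is dead.

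A separate literature treats spacecraft with two specified wheels. Reference 8 studies controllability, and Reference 9 stabilizes a fixed attitude at zero total momentum. Small loops about two axes produce a rotation about the third, equal to leading order to the enclosed area. This effect, called coning, is used for steering in Reference 10 and for two-wheel stabilization with constant momentum in Reference 11. Reference 12 numerically maximizes the time spent inside a pointing window.

The closest tracking result is Reference 13, which uses the transverse functions of Reference 14. For two known actuators, it obtains ultimately bounded error for arbitrary references, and asymptotic tracking for feasible references that satisfy persistence conditions. Such restrictions are common because there are obstructions to stabilizing all feasible trajectories with one continuous feedback [15]. The kinematic cost of approximating an infeasible path is studied in Reference 16. These results do not cover the passage from three wheels to two under unknown degradation, nor do they give the best tracking accuracy that a torque limit allows.

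This paper addresses both questions. It assumes known inertia, spin axes in general position, exact measurements including wheel speeds, nonincreasing and eventually constant health, and two wheels above a known health level. The rates, momentum and disturbances must be small relative to the torque limit, and no wheel speed limit is imposed. The results are:

1. One controller identifies the health of every wheel and achieves asymptotic tracking whenever this is possible from the state at which the health settles. It needs no excitation, persistence or zero-momentum condition.
2. When asymptotic tracking is impossible, the ultimate error is at most $(B/\Lambda)^{2/3}$, up to a design factor close to one.
3. If the mission rates are at most $\mu$ and $B\ge C\mu^{3/2}$, no input improves on this beyond a similar factor when the other wheels are dead. When they are weak, knowledge of the future can gain at most a further factor $2^{2/3}$, and a causal controller cannot in general guarantee that gain.

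The controller repeats short maneuvers computed from the sampled error, an idea taken from iterative steering and oscillatory stabilization [17, 18]. The additional ingredients are loops that are nearly optimal for the estimated health, an amplitude rule that finds the best coning angle without knowing $B$, and the use of nearly dead wheels as momentum stores.

The following sections present the dynamic model, the control design and the stability analysis. A numerical example and conclusions close the paper.

## Spacecraft Attitude Dynamics

Let $R\in SO(3)$ map body coordinates to inertial coordinates. The Euclidean and operator norms are $|\cdot|$ and $\|\cdot\|$, and $a^\times y=a\times y$.

### Equation of Motion

A spacecraft with $N\ge3$ wheels obeys

$$
\dot R=R\omega^\times,\qquad
J\dot\omega=-\omega\times(J\omega+Gh)+G\Phi u+R^\top d,\qquad
\dot h=-\Phi u. \tag{1}
$$

Here $J$ is the inertia matrix, $G=[g_1\cdots g_N]$ contains the spin axes, and $h=J_{RW}\Omega$ contains the wheel momenta. The health matrix is $\Phi(t)=\mathrm{diag}\{\phi_1,\dots,\phi_N\}$, and $d(t)$ is an unknown external torque, prescribed in inertial coordinates. An input is *admissible* if it is measurable and $|u_i|\le\bar u$.

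The body equation is that of Reference 4 with a disturbance added. The factor $\Phi$ is also included in the wheel equation, so that the torques on each flywheel and on the body are equal and opposite. The total momentum $H=R(J\omega+Gh)$ then satisfies $\dot H=d$ for every input. Write

$$w=u/\bar u,\qquad a_i=\bar uJ^{-1}g_i .$$

## Control Design

### Control Objective

The reference satisfies $\dot R_d=R_d\omega_d^\times$, with $\omega_d$ Lipschitz. The attitude error is $E=R_d^\top R$, its rotation angle is $\vartheta\in[0,\pi]$, and $\tilde\omega=\omega-E^\top\omega_d$. The objective is to estimate $\Phi$ while making $\limsup_{t\to\infty}\vartheta$ as small as the damaged array permits.

**Assumption 1.** Any three spin axes are linearly independent. Each $\phi_i(t)\in[0,1]$ is nonincreasing and is constant from some unknown time $t_f$ on. At least two wheels always satisfy $\phi_i\ge\phi_0$. The number $\phi_0>0$ is known, but the two wheels are not.

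Both arrays in Reference 4 meet the independence condition, because their axes are distinct generators of a circular cone.

**Assumption 2.** The matrices $J$ and $G$ are known. The present values of $R,\omega,h,R_d,\omega_d$ are available exactly.

**Assumption 3.** For some $\mu>0$ and almost all $t$,

$$
|\omega(0)|,\ |\omega_d|,\ \|J^{-1}\||H|\le\mu,\qquad
|\dot\omega_d|,\ \|J^{-1}\||d|\le\mu^2. \tag{2}
$$

For a $3\times3$ matrix $Z$, define $\nu(t,Z)=J^{-1}Z^\top R_d^\top H-Z^\top\omega_d$. This function is linear in $Z$, and

$$
|\nu(t,Z)|\le2\mu\|Z\|,\qquad |\partial_t\nu(t,Z)|\le3\mu^2\|Z\|. \tag{3}
$$

Since $\tilde\omega=\nu(t,E)-J^{-1}Gh$, the error dynamics are

$$
\dot E=E\tilde\omega^\times,\qquad
\dot{\tilde\omega}=\sum_i\phi_ia_iw_i+f,\qquad
|f|\le3\mu^2+2\mu|\tilde\omega|. \tag{4}
$$

Consider a pair of wheels $S=\{i,j\}$, and let $m$ be a unit normal to $a_i$ and $a_j$. Define the *demand* $b_0$, the *defect* $b$ and the *residual authority* $\alpha$ by

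$$
b_0=m^\top\nu(t,I),\qquad b=b_0-m^\top J^{-1}Gh,\qquad
\alpha=\sum_{l\notin S}\phi_l|m^\top a_l|. \tag{5}
$$

The defect can be computed from the measurements. It is the rate at which the spacecraft would leave the reference about $m$ if its attitude error were zero. Indeed,

$$
m^\top\tilde\omega=b+m^\top\nu(t,E-I),\qquad
\dot b=\dot b_0+\sum_{l\notin S}\phi_l(m^\top a_l)w_l, \tag{6}
$$

where $|b_0|\le2\mu$, $|\dot b_0|\le3\mu^2$ and $\|E-I\|\le\vartheta$.

Now take $S$ to be the two healthiest wheels at $t_f$, with ties broken by index, and use the final health values. For $t\ge t_f$, define the *backlog*

$$
Q(t)=\begin{cases}
\displaystyle\max_{t_f\le t'\le t}\big(|b_0(t)-b_0(t')|-\alpha(t-t')\big),&\alpha>0,\\[4pt]
|b(t)|,&\alpha=0,
\end{cases}
\qquad B=\limsup_{t\to\infty}Q(t). \tag{7}
$$

The first line is a two-sided form of the backlog of a constant-rate queue [19]. Its maximum is attained at some $t'\ge t-4\mu/\alpha$, and it vanishes if $\alpha\ge3\mu^2$. In both lines, $Q$ is independent of the input applied after $t_f$.

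The accelerations available from the pair form a parallelogram $U\subset m^\perp$ with inradius $r$:

$$
U=\{\phi_ia_iw_i+\phi_ja_jw_j:\ |w_i|,|w_j|\le1\},\qquad
r=\frac{\phi_i\phi_j|a_i\times a_j|}{\max\{\phi_i|a_i|,\phi_j|a_j|\}}. \tag{8}
$$

A *loop* for $U$ is a curve $\gamma:[0,T]\to m^\perp$ with Lipschitz derivative such that $|\gamma|\le1$, $\gamma''\in U$ almost everywhere, and $\gamma=\gamma'=0$ at both ends. The swept area and the *coning constant* are

$$
\mathcal A(\gamma)=\frac12\int_0^Tm^\top(\gamma\times\gamma')\,dt,\qquad
\Lambda=\Lambda(U)=\sup_{\text{loops}}\frac{\mathcal A(\gamma)}{T}. \tag{9}
$$

Running a loop backward changes the sign of its area. Replacing $\gamma$ by $-\gamma$ preserves the area.

**Lemma 1.** The constant $\Lambda$ is monotone in $U$, satisfies $\Lambda(cU)=\sqrt c\,\Lambda(U)$ for $c>0$, and obeys

$$
\tfrac12\sqrt r\le\Lambda\le(4/27)^{1/4}\sqrt r. \tag{10}
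$$

Every curve $x:[0,T]\to m^\perp$, closed or not, with $T\ge4$, $|x|\le1$ and $\ddot x\in U$ satisfies

$$
|\mathcal A(x)|\le\Lambda T+C\sqrt T, \tag{11}
$$

where $C$ depends only on a lower bound for $r$ and an upper bound for the diameter of $U$.

**Proof.** Monotonicity is immediate, and the scaling follows by rescaling time.

Choose orthonormal coordinates in which the second coordinate is at most $r$ in magnitude on $U$. Let $y_1,y_2$ be the root-mean-square values of the components of a loop, so that $y_1^2+y_2^2\le1$. Integration by parts gives $|\mathcal A|=|\int\gamma_1\gamma_2'|$ and $T^{-1}\int(\gamma_2')^2\le ry_2$. Hence $|\mathcal A|/T\le y_1\sqrt{ry_2}$. Maximizing gives the upper bound in Eq. (10).

For Eq. (11), Taylor's formula on unit intervals gives $|\dot x|\le C$. Take a cutoff $\psi:[0,T]\to[0,1]$ that vanishes with its derivative at both ends, equals one on $[\sqrt T,T-\sqrt T]$, and has $|\psi'|+|\psi''|\le C/\sqrt T$. Then $(\psi x)''\in KU$ with $K=1+C/\sqrt T$, so $\psi x/K$ is a loop. The area integrand of $\psi x$ is $\psi^2$ times that of $x$. Therefore $|\mathcal A(x)|\le K^2\Lambda T+C\sqrt T$, which proves Eq. (11).

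Finally, apply Eq. (11) to the unit circle traversed at angular rate $\sqrt r$, and let $T\to\infty$. This gives the lower bound in Eq. (10). ∎

The accuracy that appears in the theorems is thus known explicitly within 14%:

$$
\frac{\sqrt3}{2}\Big(\frac{4B^2}{r}\Big)^{1/3}\le\Big(\frac B\Lambda\Big)^{2/3}\le\Big(\frac{4B^2}{r}\Big)^{1/3}. \tag{12}
$$

### Control Development

Fix a tolerance $\eta\in(0,1/10]$. The *grid levels* are the numbers $\phi_0(1+\eta)^n\le1$, $n=0,1,\dots$. Each pair of wheels and each choice of two grid levels defines a parallelogram $U^\circ$.

For every $U^\circ$, choose a loop for $(1-\eta)U^\circ$ whose area rate is at least $1-\eta$ times the supremum, and follow it by its negative. This gives a finite library of loops $\gamma$, with durations $T$ and areas $\kappa$, such that

$$
\gamma''\in(1-\eta)U^\circ,\qquad\int_0^T\gamma\,dt=0,\qquad
\frac\kappa T\ge(1-\eta)^2\Lambda(U)\quad\text{if }U\subset(1+\eta)U^\circ. \tag{13}
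$$

The last inequality follows from the scaling in Lemma 1. Let $r_0$ be the smallest inradius of the sets $U^\circ$. Choose a small $\bar\varepsilon>0$, together with $\rho_0\in(0,\bar\varepsilon^2]$ and $\lambda\in[0,1]$, and set

$$
\phi_c=\min\Big\{\phi_0,\frac{\eta r_0}{2\sum_i|a_i|}\Big\},\qquad
\rho(t)=\rho_0e^{-\lambda t},\qquad\delta(t)=\rho(t)^2. \tag{14}
$$

The controller runs in cycles $[t_k,t_{k+1})$, starting at $t_0=0$ with all estimates $\hat\phi_i=1$. Write $\rho_k,\delta_k,\vartheta_k,E_k$ for the values at $t_k$. Each cycle has four parts.

*Wheel selection.* If at least three estimates are at least $\phi_c$, the cycle is in the *three-wheel mode*. The set $S$ then contains the three wheels with the largest estimates, with ties broken by index. Put $P=I$, $\gamma=0$, $T=\kappa=1$ and $\varepsilon_{\max}=\bar\varepsilon^2$.

Otherwise the cycle is in the *two-wheel mode*, and $S$ contains the two wheels with the largest estimates. Round these two estimates down to grid levels and take $(\gamma,T,\kappa)$ from the library. Put $P=I-mm^\top$ and $\varepsilon_{\max}=\bar\varepsilon$.

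*Maneuver planning.* Write $E_k=\exp(e_k^\times)$ with $|e_k|=\vartheta_k$. The amplitude, duration and intended rotation are

$$
\varepsilon_k=\max\Big\{\rho_k,\min\big\{\varepsilon_{\max},\sqrt{\vartheta_k/\kappa}\big\}\Big\},\qquad
\tau_k=T\sqrt{\varepsilon_k},\qquad
\Delta_k=-\min\Big\{1,\frac{\kappa\varepsilon_k^2}{\vartheta_k}\Big\}e_k, \tag{15}
$$

with $\Delta_k=0$ if $\vartheta_k=0$, and $t_{k+1}=t_k+\tau_k$. Let $\gamma_k$ be $\gamma$, run backward if $m^\top\Delta_k<0$ in the two-wheel mode. With $\chi(y)=3y^2-2y^3$, the planned rate is $v=\dot\xi$, where

$$
\xi(t)=c_k\gamma_k\Big(\frac{t-t_k}{\sqrt{\varepsilon_k}}\Big)+\chi\Big(\frac{t-t_k}{\tau_k}\Big)P\Delta_k,\qquad
c_k=\sqrt{\frac{|(I-P)\Delta_k|}{\kappa}}\le\varepsilon_k. \tag{16}
$$

*Rate feedback.* Let $s=P\tilde\omega-v$, and let $\mathrm{sat}$ denote saturation to $[-1,1]$. The commands are

$$
w_i=\begin{cases}
-\mathrm{sat}(a_i^\top s/\delta),&i\in S,\\
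0,&i\notin S,\text{ three-wheel mode},\\
-\mathrm{sgn}(m^\top a_i)\,\mathrm{sat}(b/\delta),&i\notin S,\text{ two-wheel mode}.
\end{cases} \tag{17}
$$

*Health test.* During the last $\delta_k$ time units of the cycle, Eq. (17) is replaced by $w_i=(-1)^k$. In the two-wheel mode, the wheels outside $S$ instead hold $w_i=-\mathrm{sgn}(m^\top a_i)\,\mathrm{sgn}\,b(t_{k+1}-\delta_k)$, with $\mathrm{sgn}\,0=1$. The estimates for the next cycle are

$$
\hat\phi_i=\frac{|h_i(t_{k+1})-h_i(t_{k+1}-\delta_k)|}{\bar u\,\delta_k}. \tag{18}
$$

Equation (18) is the integral regression of ICL, applied over one window to the wheel equation. The test makes its regressor nonsingular, so estimation is the simple part of the design.

## Stability Analysis

The analysis has four theorems. The first treats boundedness and health estimation, and the second bounds the attitude error. The third gives a limit obeyed by every input, and the fourth compares the controller with that limit.

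Positive constants $c,C$, and the constants implicit in $O(\cdot)$, depend only on $J,G,\bar u,\phi_0,\eta$ and the library. They do not depend on $\bar\varepsilon$, which is taken sufficiently small in terms of those data. The time implied by "for all large $t$" may depend on the solution.

The planned rate $v$ vanishes at the ends of each cycle. By Eq. (16),

$$
\begin{aligned}
&|v|\le C\varepsilon_k^{3/2},&&|\dot v|\le C\varepsilon_k&&\text{in the three-wheel mode},\\
&|v|\le C\varepsilon_k^{1/2},&&\dot v\in(1-\eta)U^\circ+O(\varepsilon_k)&&\text{in the two-wheel mode}.
\end{aligned} \tag{19}
$$

Also, $\tau_k$ and $\delta_k/\tau_k$ are $O(\sqrt{\bar\varepsilon})$. In particular, $\delta(t)\ge(1-\eta/2)\delta_k$ throughout cycle $k$.

**Theorem 1.** Let Assumptions 1–3 hold, let $\bar\varepsilon$ be sufficiently small, and let $\mu\le\bar\varepsilon^4$. From every initial attitude, the closed-loop solution exists for all $t\ge0$ and has finitely many cycles in each bounded interval. The input is admissible, and $\omega$ and $h$ are bounded. The estimates equal the true health after the first test that begins after $t_f$, and $|s|\le C\delta$ for all large $t$.

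If the two-wheel mode is entered, it is never left, it uses the pair in Eq. (7), and for all large $t$,

$$
Q\le C\bar\varepsilon^3,\qquad |b|\le Q+C\bar\varepsilon\rho^{3/2}. \tag{20}
$$

**Proof.** Admissibility holds by construction. Equation (18) returns the mean of $\phi_i$ over the test. The estimates are therefore nonincreasing, never below the present health, and exact once a test begins after $t_f$. The two wheels of Assumption 1 always have estimates at least $\phi_0$. Hence the two-wheel mode is permanent and uses these two wheels, and all other wheels then have $\phi_i<\phi_c$. The signal $s$ is continuous except at the change of mode, where $|s|$ cannot increase.

Call a cycle *irregular* if some wheel has an estimate at or above a level while its true health is below that level at some time in the cycle. The levels considered are $\phi_c$ and the grid levels. The test in the following cycle returns a value below that level. Each wheel and level thus causes at most two irregular cycles, and there are at most $C$ in total.

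Work first on the maximal interval on which $|\tilde\omega|\le1$. There $|f|\le5\mu$, and $s$ and $b$ are $C$-Lipschitz within each cycle. Put $D=\sum_{i\in S}\phi_i|a_i^\top s|$.

In a regular two-wheel cycle, $D$ is the support function of a parallelogram containing $U^\circ$. Hence $D\ge r_0|s|$, and $s^\top\dot v$ is at most $(1-\eta)D+C\bar\varepsilon|s|$ in magnitude. Using $y\,\mathrm{sat}(y/\delta)\ge|y|-\delta$ and Eq. (14), we obtain, outside the test,

$$
s^\top\dot s\le-D+2\delta+(1-\eta)D+\big(\tfrac12\eta r_0+C\bar\varepsilon\big)|s|\le-\tfrac14\eta r_0|s|+2\delta .
$$

In a regular three-wheel cycle, $D\ge c|s|$ and $s^\top\dot s\le-D+3\delta+C\bar\varepsilon|s|$ outside the test. In both modes, therefore, $|s|$ decreases at a fixed positive rate outside the test whenever $|s|\ge C\delta_k$. The test changes $s$ by $O(\delta_k)$. For suitable constants $c_1,C_1$, every regular cycle satisfies

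$$
\sup_{[t_k,t_{k+1})}|s|\le|s(t_k)|+C_1\delta_k,\qquad
|s(t_{k+1})|\le\max\{|s(t_k)|-c_1\tau_k,\ C_1\delta_k\}. \tag{21}
$$

An irregular cycle increases $|s|$ by at most $C\tau_k\le C\sqrt{\bar\varepsilon}$. In the three-wheel mode, the feedback term never increases $|s|$, whatever the health. The increase is then at most $C(\varepsilon_k+\mu)\tau_k+C\delta_k\le C\bar\varepsilon^3$. Since $|s(0)|\le2\mu$, we have $|\tilde\omega|\le C\bar\varepsilon^3$ throughout the three-wheel mode, and $|s|\le C\sqrt{\bar\varepsilon}$ afterward. By Eq. (6), $|b|\le C\bar\varepsilon^3$ when the mode changes.

In the two-wheel mode there is a constant $C_2\ge1$ such that every wheel outside $S$ opposes $b$ at full command whenever $|b|\ge C_2\delta$. This also holds during a test, because such a value of $b$ cannot have changed sign since the test began. On any interval $[t',t]$ where $|b|\ge C_2\delta$, Eq. (6) gives

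$$
|b(t)|\le|b(t')|+|b_0(t)-b_0(t')|-\int_{t'}^t\alpha . \tag{22}
$$

Consequently $|b|\le C\bar\varepsilon^3$ throughout this mode, and

$$|\tilde\omega|\le|s|+|v|+|b|+4\mu\le C\sqrt{\bar\varepsilon}<1 .$$

The provisional bound on $\tilde\omega$ is thus never reached. On each feedback or test interval the equations are locally Lipschitz in the state. Since $\tau_k\ge c\sqrt{\rho(t_k)}$, the times $t_k$ cannot accumulate, and the solution is global.

After the last irregular cycle, Eq. (21) and $\sum_k\tau_k=\infty$ give $|s(t_{k+1})|\le C_1\delta_k$ for some $k$. This persists by induction, because $C_1\delta_k\le c_1\tau_{k+1}$. Thus $|s|\le C\delta$ for all large $t$.

If the final $\alpha$ is zero, then $Q=|b|$ and Eq. (20) is already proved. If it is positive, then $Q\le4\mu$, and Eq. (22) shows that late intervals on which $|b|\ge C_2\delta$ have length at most $C/\alpha$. Applying Eq. (22) from the start of such an interval gives, for all large $t$,

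$$|b(t)|\le Q(t)+C_2\,\delta(t-C/\alpha).$$

The last term is $o(\rho(t)^{3/2})$ if $\lambda>0$, and is at most $C_2\bar\varepsilon\rho^{3/2}$ if $\lambda=0$. This proves Eq. (20).

It remains to bound the individual wheel momenta. The vector $Gh=R^\top H-J\omega$ is bounded, and $S$ and $\Phi$ are eventually constant. In the three-wheel mode, a wheel outside $S$ accumulates an alternating series with nonincreasing terms $\bar u\phi_i\delta_k$, whose partial sums are bounded.

In the two-wheel mode, the increments of the wheels outside $S$ have the form $\phi_i\,\mathrm{sgn}(m^\top a_i)\,y(t)$ for one scalar function $y$. The corresponding increment of $m^\top J^{-1}Gh$ is $\alpha y/\bar u$. Either $y$ is bounded, or $\alpha=0$ and these increments vanish. In both modes, independence of the axes in $S$ then bounds the remaining components of $h$. ∎

**Theorem 2.** Under the hypotheses of Theorem 1, suppose that $Q(t)\le B'$ for all large $t$. Then, for all large $t$,

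$$
\vartheta(t)\le(1+6\eta)\max\Big\{\rho_0e^{-\lambda t},\ (B'/\Lambda)^{2/3}\Big\}. \tag{23}
$$

In particular, if $\lambda>0$, then $\limsup\vartheta\le(1+6\eta)(B/\Lambda)^{2/3}$. If also $Q$ eventually vanishes, the error converges to zero exponentially.

**Proof.** Consider cycles late enough for the conclusions of Theorem 1 and the bound on $Q$ to hold. The mode and the library entry are then fixed. In the two-wheel mode, Eq. (20) allows us to assume $B'\le C\bar\varepsilon^3$. In the three-wheel mode, we prove the stronger statement with $B'$ replaced by zero.

*Rotation produced by one cycle.* Write $\varepsilon=\varepsilon_k$, $\tau=\tau_k$ and $F(t)=E_k^\top E(t)$. Integrals without limits are over the cycle.

If $\varepsilon<\varepsilon_{\max}$, then $\vartheta_k\le\kappa\varepsilon^2$. Otherwise $\varepsilon\ge\bar\varepsilon^2$ and $\vartheta_k\le\pi$. In both cases $\mu\vartheta_k\le C\bar\varepsilon\varepsilon^{3/2}$. Also $\delta\le\bar\varepsilon\varepsilon^{3/2}$ and $\rho\le\varepsilon$. Since $E-I=(E_k-I)+E_k(F-I)$, Eq. (6) and Theorem 1 give

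$$
\tilde\omega=v+\omega_1+\omega_2,\qquad
\omega_2=(I-P)\,\nu\big(t,E_k(F-I)\big),\qquad
\int|\omega_1|\le z:=\tau B'+C\bar\varepsilon\varepsilon^2. \tag{24}
$$

Let $L=\int|\tilde\omega|$. Since $\|F-I\|\le L$, we have $L\le C\varepsilon+z+2\mu\tau L$. Therefore

$$
L\le C(\varepsilon+z)\le C\bar\varepsilon,\qquad
\int|\tilde\omega-v|\le C(z+\mu\varepsilon^{3/2}). \tag{25}
$$

Put $\zeta(t)=\int_{t_k}^t\tilde\omega$. Iterating $\dot F=F\tilde\omega^\times$ twice and using $[a^\times,y^\times]=(a\times y)^\times$ gives the second-order Magnus expansion

$$
F(t)=\exp\Big[\Big(\zeta(t)+\tfrac12\int_{t_k}^t\zeta\times\tilde\omega\Big)^{\times}\Big]+O(L^3). \tag{26}
$$

The term $\mu\varepsilon^{3/2}$ in Eq. (25) can exceed the intended rotation, which has order $\varepsilon^2$. The zero mean of $\gamma$ removes it from the net rotation. By Eqs. (16), (25) and (26),

$$F-I=(c_k\gamma_k)^\times+O(\varepsilon^2+z+\mu\varepsilon^{3/2}).$$

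The integral of $\nu(t_k,E_k(c_k\gamma_k)^\times)$ over the cycle is zero by linearity. Restoring the time argument of $\nu$ changes it by at most $3\mu^2\tau^2\varepsilon$, by Eq. (3). Hence

$$
\Big|\int\omega_2\Big|\le3\mu^2\tau^2\varepsilon+C\mu\tau(\varepsilon^2+z+\mu\varepsilon^{3/2})\le C\bar\varepsilon(\varepsilon^2+z). \tag{27}
$$

The choice of $c_k$ and of the direction of the loop gives $\frac12\int\xi\times v=(I-P)\Delta_k+O(\varepsilon^3)$. Moreover,

$$\zeta\times\tilde\omega-\xi\times v=(\zeta-\xi)\times\tilde\omega+\xi\times(\tilde\omega-v).$$

By Eq. (25), the integral of this difference is $O(\bar\varepsilon(\varepsilon^2+z))$, and so is $L^3$. Since $\zeta(t_{k+1})=P\Delta_k+\int\omega_1+\int\omega_2$, the vector in the exponent of Eq. (26) at $t_{k+1}$ lies within $z+C\bar\varepsilon(\varepsilon^2+z)$ of $\Delta_k$.

The angular distance on $SO(3)$ is bi-invariant, and the exponential map is 1-Lipschitz for it. The rotation $E_k\exp(\Delta_k^\times)$ has angle $(\vartheta_k-\kappa\varepsilon^2)_+$. For small $\bar\varepsilon$, it follows that

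$$
\vartheta_{k+1}\le(\vartheta_k-\kappa\varepsilon^2)_++\eta\kappa\varepsilon^2+(1+\eta)\tau B'. \tag{28}
$$

*Convergence of the amplitude.* Define

$$
X_k=\frac{\vartheta_k}{\kappa},\qquad
\varepsilon_*=\Big(\frac{1+\eta}{1-2\eta}\,\frac{TB'}{\kappa}\Big)^{2/3},\qquad
M_k=\max\{\rho_k,\varepsilon_*\}.
$$

Then $M_k\le\varepsilon_{\max}$ and $M_{k+1}^2\ge(1-\eta/2)M_k^2$. Equation (28) becomes

$$
X_{k+1}\le(X_k-\varepsilon_k^2)_++\eta\varepsilon_k^2+(1-2\eta)\,\varepsilon_k^{1/2}\varepsilon_*^{3/2}. \tag{29}
$$

If $X_k>M_k^2$, then $\varepsilon_k^2=\min\{\varepsilon_{\max}^2,X_k\}\ge\varepsilon_*^2$, and so

$$X_{k+1}\le X_k-\eta\min\{\varepsilon_{\max}^2,X_k\}.$$

This case cannot persist. After finitely many cycles, $X_k$ would contract by the factor $1-\eta$ at each step, faster than $M_k^2$.

If $X_k\le M_k^2$, then $X_k\le\varepsilon_k^2\le M_k^2$, and Eq. (29) gives $X_{k+1}\le(1-\eta)M_k^2\le M_{k+1}^2$. Thus $X_k\le M_k^2$ and $\varepsilon_k\le M_k$ for all large $k$.

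*Error within a cycle.* For these cycles $z\le CM_k^2$. Equations (16), (25) and (26) give

$$
\vartheta(t)\le\vartheta_k+|\zeta(t)|+CL^2\le M_k+CM_k^{3/2}\le(1+\eta)M_k .
$$

Finally, $\rho_k\le(1+\eta)\rho(t)$. In the two-wheel mode the estimates are exact, so Eq. (13) gives $\kappa/T\ge(1-\eta)^2\Lambda$. Equation (23) follows because

$$(1+\eta)^{5/3}(1-2\eta)^{-2/3}(1-\eta)^{-4/3}\le1+6\eta\qquad\text{for }0<\eta\le1/10.\qquad∎$$

The next theorem applies to every admissible input, including one computed with full knowledge of the health, the reference and the future disturbance.

**Theorem 3.** Let Assumptions 1 and 3 hold with $\mu\le1/4$, and let the final residual authority satisfy $\alpha\le3\mu^2$. For any admissible input, put $\vartheta_\infty=\limsup\vartheta$ and $b_\infty=\limsup|b|$. If $\vartheta_\infty<1$, then

$$
b_\infty\le\Lambda\vartheta_\infty^{3/2}+C\big(\vartheta_\infty^{5/2}+\mu\,\vartheta_\infty^{1/2}\big), \tag{30}
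$$

where $C$ depends only on $J,G,\bar u,\phi_0$.

**Proof.** Fix $\varepsilon\in(\vartheta_\infty,1]$, and consider times after $t_f$ beyond which $\vartheta\le\varepsilon$. Write the unit quaternion of $E$ as $(q_0,p/2)$, with $|p|\le\varepsilon$ and $q_0\ge7/8$. The quaternion kinematics give

$$
\dot q_0=-\tfrac14p^\top\tilde\omega,\qquad
\dot p=q_0\tilde\omega+\tfrac12p\times\tilde\omega,\qquad
\ddot p=q_0\dot{\tilde\omega}+\tfrac12p\times\dot{\tilde\omega}-\tfrac14|\tilde\omega|^2p. \tag{31}
$$

We first bound the rate. Suppose that $\tilde\omega(t)=Wn$, with $W>0$ and $|n|=1$. By Eq. (4), $|\tilde\omega-Wn|\le W/4$ for a further time $c\min\{W,1\}$. During that time $n^\top\dot p\ge W/2$. Since $|p|\le\varepsilon$, we obtain $W\min\{W,1\}\le C\varepsilon$. Therefore

$$
|\tilde\omega|\le C\sqrt\varepsilon. \tag{32}
$$

By Assumption 1, the wheels outside $S$ have total health at most $C\alpha\le C\mu^2$. Let $x=(I-mm^\top)p$. Equations (4), (31) and (32) show that $\ddot x\in KU$, where $K=1+C(\varepsilon+\mu)$.

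Set $\ell=\sqrt\varepsilon/\mu$. Apply Eq. (11) to the curve $y\mapsto x(t+\sqrt\varepsilon\,y)/(K\varepsilon)$ on $[0,1/\mu]$. The area $\mathcal A$ swept by $x$ on $[t,t+\ell]$ then satisfies

$$
|\mathcal A|/\ell\le K^2\varepsilon^{3/2}(\Lambda+C\sqrt\mu). \tag{33}
$$

Inverting the quaternion kinematics gives $\tilde\omega=q_0\dot p-\dot q_0p-\frac12p\times\dot p$. Its component along $m$ is

$$
m^\top\tilde\omega=\frac{d}{dt}\big(q_0\,m^\top p\big)-2\dot q_0\,m^\top p-\tfrac12m^\top(x\times\dot x).
$$

The mean of the right side over $[t,t+\ell]$ has magnitude at most $2\varepsilon/\ell+C\varepsilon^{5/2}+|\mathcal A|/\ell$. By Eq. (6), $|m^\top\tilde\omega-b|\le2\mu\varepsilon$ and $|\dot b|\le6\mu^2$. Thus

$$
|b(t)|\le\frac{|\mathcal A|}{\ell}+\frac{2\varepsilon}{\ell}+C\varepsilon^{5/2}+2\mu\varepsilon+6\mu^2\ell
\le\Lambda\varepsilon^{3/2}+C\big(\varepsilon^{5/2}+\sqrt\mu\,\varepsilon^{3/2}+\mu\varepsilon^{1/2}\big).
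$$

The middle term in the last parentheses is the geometric mean of the other two, so it can be absorbed. Letting $t\to\infty$ and then $\varepsilon\downarrow\vartheta_\infty$ proves Eq. (30). ∎

A *competing input* is any admissible input applied from the closed-loop state at $t_f$, with the same health, reference and disturbance. For constant health, as assumed in Reference 4, one may take $t_f=0$, and the comparison starts from the initial state.

**Theorem 4.** Assume the hypotheses of Theorem 1, with $\lambda>0$.

(a) The following are equivalent: some competing input achieves $\vartheta\to0$; $B=0$; the proposed controller achieves $\vartheta\to0$ and $\tilde\omega\to0$. If some competing input holds $\vartheta=0$ from some time on, then the proposed controller gives $\vartheta=O(e^{-\lambda t})$.

(b) There is a constant $C_0$ such that, if $B\ge C_0\mu^{3/2}$, every competing input satisfies

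$$
\limsup_{t\to\infty}\vartheta\ge
\begin{cases}
(1-\eta)(B/\Lambda)^{2/3},&\alpha=0,\\
2^{-2/3}(1-\eta)(B/\Lambda)^{2/3},&\alpha>0.
\end{cases} \tag{34}
$$

(c) Let the health be constant, $R_d=I$ and $H(0)=0$. Suppose that $0<\alpha\le k_J\mu^2/2$, where $k_J=|J^{-1}m|/\|J^{-1}\|$. For every deterministic causal controller producing admissible inputs, there is a disturbance satisfying Assumption 3 for which $B=k_J\mu-\alpha/\mu$ and $\limsup\vartheta\ge(1-\eta)(B/\Lambda)^{2/3}$.

**Proof.** If $\alpha=0$, every competing input has $b_\infty=B$. If $\alpha>0$, Eq. (6) gives

$$|b(t)|+|b(t')|\ge|b_0(t)-b_0(t')|-\alpha(t-t').$$

The maximizing $t'$ in Eq. (7) tends to infinity with $t$. Hence $b_\infty\ge B/2$.

(a) Suppose that a competing input achieves $\vartheta\to0$. If $\alpha\ge3\mu^2$, then $B=0$ by Eq. (7). Otherwise Theorem 3 gives $b_\infty=0$, and again $B=0$. If $B=0$, Theorem 2 gives $\vartheta\to0$ in closed loop. Equation (32), whose proof did not use the bound on $\alpha$, then gives $\tilde\omega\to0$. The closed-loop input is itself a competing input, which completes the equivalence.

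If a competing input eventually holds $\vartheta=0$, it eventually has $b=0$ and hence $|\dot b_0|\le\alpha$. Then $Q$ eventually vanishes, and Theorem 2 applies with $B'=0$.

(b) Since $B>0$, we have $\alpha<3\mu^2$, so Theorem 3 applies. Also $B\le C\bar\varepsilon^3$, by Eq. (20) if $\alpha=0$ and by $B\le4\mu$ otherwise. Let $b_1=B$ in the first case and $b_1=B/2$ in the second, and put $\varepsilon_1=(1-\eta)(b_1/\Lambda)^{2/3}<1$. At $\vartheta_\infty=\varepsilon_1$, the right side of Eq. (30) is at most

$$(1-\eta)^{3/2}\,b_1\big(1+C\varepsilon_1+C\mu/\varepsilon_1\big).$$

This is less than $b_1$ when $\bar\varepsilon$ is small and $C_0$ is large. The right side of Eq. (30) is increasing in $\vartheta_\infty$, and $b_\infty\ge b_1$. Therefore $\vartheta_\infty\ge\varepsilon_1$.

(c) Take $H=y(t)J^{-1}m/(\|J^{-1}\||J^{-1}m|)$ and $d=\dot H$, so that $b_0=k_Jy$. Put $B_0=k_J\mu-\alpha/\mu$. Build $y$ from consecutive episodes of three stages:

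1. Move from $0$ to $\pm\mu$ at speed $\mu^2$, using the sign of $b$ at the start of the episode.
2. Return to $0$ at speed $\alpha/k_J$.
3. Rest for a time $B_0/\alpha$.

Causality makes this construction well defined, and the bounds on $H$ and $d$ in Eq. (2) hold. The integrals of $|\dot b_0|-\alpha$ over the three stages are $B_0$, $0$ and $-B_0$. Hence $Q\le B_0$, with equality at the end of each first stage, so $B=B_0$. At those times Eq. (6) also gives $|b|\ge B_0$. Thus $b_\infty\ge B\ge k_J\mu/2\ge C_0\mu^{3/2}$ for small $\bar\varepsilon$. The argument of (b) now applies with $b_1=B$. ∎

## Numerical Example

Consider the four-wheel spacecraft of Reference 4, with $J=\mathrm{diag}\{0.4333,0.7042,0.7042\}$ kg·m² and $\bar u=0.02$ N·m. Its first three axes are $(1,1,1)/\sqrt3$, $(-1,1,1)/\sqrt3$ and $(1,-1,1)/\sqrt3$. Let $H=0$ and let dead wheels be at rest. For $S=\{1,2\}$, the normal is $m=(0,1,-1)/\sqrt2$.

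In Cases 1 and 2, the reference turns about the second body axis at an orbital rate of $1.1\times10^{-3}$ rad/s. In Cases 3 and 4, this rate is repeatedly reversed by linear ramps lasting 100 s, separated by long holds.

### Results

| Case | Health | $B$ (rad/s) | $r$ (rad/s²) | $(B/\Lambda)^{2/3}$ from Eq. (12) |
|---|---|---|---|---|
| 1 | $(1,1,0,0)$ | $7.8\times10^{-4}$ | 0.0350 | 2.0° to 2.4° |
| 2 | $(1,0.3,0,0)$ | $7.8\times10^{-4}$ | 0.0105 | 3.0° to 3.5° |
| 3 | $(1,1,0.0005,0)$ | $4.0\times10^{-4}$ | 0.0350 | 1.3° to 1.5° |
| 4 | $(1,1,0.001,0)$ | 0 | 0.0350 | 0° |

These values are evaluations of the formulas, not simulations. The threshold $\bar\varepsilon$ has not been computed for this spacecraft, so they are leading-order predictions. Cases 3 and 4 show why a very weak wheel should remain in use: by accumulating momentum, it can reduce or remove the need for coning.

### Discussion

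The number two in Assumption 1 cannot be lowered. With one working wheel, $H=0$ and $h(0)=0$, the angular velocity stays parallel to one fixed body vector. The attitude is then confined to a closed curve in $SO(3)$, whatever the torque limit, although every constant reference satisfies the momentum constraint.

The condition $\mu\le\bar\varepsilon^4$ compares the mission with the available torque. Speeding up time by a factor $k$ multiplies rates and momenta by $k$ and torques by $k^2$. It turns a design for $(\bar u,\mu)$ into one for $(k^2\bar u,k\mu)$. Every mission with bounded $\omega_d$, $\dot\omega_d$, $H$ and $d$ is therefore covered by some finite torque limit.

The guarantees are asymptotic, and no uniform settling time or Lyapunov stability is claimed. With $\lambda>0$, the torque remains bounded but the feedback gain grows without bound, as does the cycle frequency when the error tends to zero. With $\lambda=0$, both remain bounded, and Theorem 2 holds with the floor $\rho_0$. The factors near one in Theorems 2 and 4 can be improved by decreasing $\eta$, at the cost of a smaller admissible $\mu$. Optimality is not claimed for $0<B<C_0\mu^{3/2}$.

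## Conclusion

This paper extended simultaneous attitude tracking and RW health estimation past the loss of three-axis authority. For slow missions, with exact measurements, known inertia and health that degrades and then settles, one torque-limited controller tracks asymptotically whenever the damaged spacecraft can. When it cannot, the ultimate error is bounded by the two-thirds power of the backlog on the weak axis. For backlogs that are not too small, the constant is asymptotically sharp when the other wheels are dead, and within $2^{2/3}$ of the best possible when they are weak. Sensor noise, wheel speed limits and missions that use most of the available torque remain to be treated.
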